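# Cooperative Control of Arbitrarily Many Parallel Actuators: A Sharp Relative Degree Threshold for Identical Linear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when one linear controller, copied onto every actuator, can achieve robust output regulation and input sharing for every number of parallel actuators. The controller may be time-varying, with bounded coefficients, and may sample its inputs. The actuators are first-order, uncertain, heterogeneous, and possibly unstable, and the exosystem has its eigenvalues on the imaginary axis. The plant ranges over a prescribed compact family of square, stabilizable, detectable, and nonresonant linear systems, with an uncertain input gain, a known control direction, and a common relative degree $r$ of the fastest measured channel. No minimum-phase assumption is made. We prove that, unless the plant needs no control at all, such a controller exists if and only if $r=1$. For $r=1$, we construct a periodic controller, run on a common clock, that works over every directed network with a spanning tree. For $r\ge2$, every bounded range of actuator numbers can still be served. The proof rests on a solution of the infinite gain margin problem for this class of controllers: an unstable, stabilizable, and detectable plant $(A,B,C)$ can be given an infinite upward gain margin if and only if $CB\ne0$ or $CAB\ne0$.

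**Index Terms**—Robust output regulation, cooperative parallel operation, scalability, gain margin, time-varying feedback.

## I. Introduction

Output regulation asks for a stable closed loop that tracks references and rejects disturbances produced by an exosystem. For uncertain linear plants, it is achieved by placing an internal model in the controller [2]–[4]. When one actuator cannot supply the required effort, as in motor drives and power converters, several are connected in parallel, and they must also share the plant input. Ideally, every unit would carry the same controller, and a system of any size could be assembled without retuning.

A general linear theory of cooperative parallel operation was initiated by Lim and Oh [5] and extended to uncertain plants in [6]. Uncertain actuators were treated in [7]. These designs are made for a given network. Xu, Liu, and Lin [1] came much closer to a design that is free of the number $N$ of actuators. For single-input minimum-phase plants, identical known actuators, and undirected graphs, they confined the dependence on $N$ to one gain, which is divided by $N$. Their coupling gains are chosen from the Laplacian spectrum. Their result raises the question of whether this last dependence can be removed.

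Since $N$ identical units multiply the loop gain by $N$, the question is one of infinite gain margin. For a time-invariant scalar loop, the root locus reveals two obstructions: a zero in the open right half-plane, and a relative degree of three or more. Time variation, however, is known to overcome limitations of time-invariant control. The gain margin of an unstable nonminimum-phase plant is bounded under time-invariant control [8], whereas periodic control can attain any prescribed finite margin [9]–[12] and can stabilize compact sets of plants [13]. In those results the controller changes with the prescribed range, so they do not decide whether one controller can cover an unbounded range. A limitation of periodic control for strictly causal discrete-time plants is given in [14]. To our knowledge, it has not been determined which of the two obstructions survives general linear time-varying feedback in continuous time.

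We show that the first obstruction disappears and the second does not. There are three contributions.

- First, we solve the infinite gain margin problem for linear time-varying controllers with bounded coefficients and sampling. For an unstable, stabilizable, and detectable plant, an infinite upward margin is attainable exactly when some channel has relative degree at most two. The zeros play no role.
- Second, under Assumptions 1–3 below, we show that one measured plant channel of relative degree one suffices for a periodic distributed control law that depends neither on $N$ nor on the graph. The plant may be multivariable and nonminimum-phase, and the first-order actuators may be different and uncertain. When the units start from rest, the transient bound is also independent of $N$ and the graph.
- Third, we show that if there is no such channel, the input gain is uncertain, and the plant needs control, then no identical linear controllers serve all $N$. Thus, some dependence on $N$ in [1] is unavoidable for plants of relative degree at least two. An upper bound on $N$ is always enough.

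The impossibility proof treats the loop gain as a complex variable and uses the subharmonicity of growth rates, an idea that goes back to Herman [15] and Craig and Simon [16]. The construction borrows from Miller [13] the idea that a linear periodic controller can evaluate polynomials in unknown Markov parameters by probing the plant. Its new ingredient is a linear operation that divides by the unknown gain, with an accuracy that is uniform as the gain tends to infinity. The use of synchronized signal generators followed by local regulators is taken from [17].

Section II states the problem. Section III treats a single loop with unbounded gain, and Section IV treats parallel actuators. Section V gives two examples, and Section VI concludes.

*Notation:* $\mathrm{col}(\cdot)$ stacks its arguments, and $\otimes$ is the Kronecker product. A linear system is uniformly exponentially stable (UES) if its transition operator satisfies $\|\Omega(t,s)\|\le Ke^{-\gamma(t-s)}$ for all $t\ge s\ge0$ and some $K,\gamma>0$. The constant $K$ may change from line to line.

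## II. Problem Formulation

Consider the plant
$$
\dot x=A(w)x+\kappa B(w)u_p+E(w)v,\qquad y=C(w)x+F(w)v \tag{1}
$$
and the exosystem
$$
\dot v=Sv. \tag{2}
$$
Here $x\in\mathbb R^n$ and $u_p\in\mathbb R^m$. The measurement is $y=\mathrm{col}(e,y_a)$, where $e=C_e(w)x+F_e(w)v\in\mathbb R^m$ is the regulated error and $y_a$ collects additional measurements, if there are any. The matrices depend continuously on $w$ in a compact set $\mathbb W$. The factor $\kappa\in[1,\bar\kappa]$ is a gain tolerance, where $\bar\kappa>1$ may be arbitrarily close to one.

The plant is driven by $N$ actuators
$$
\dot x_i=a_ix_i+b_iu_i,\quad i=1,\dots,N,\qquad u_p=\sum_{i=1}^Nx_i, \tag{3}
$$
where $x_i,u_i\in\mathbb R^m$. The pairs $\theta_i=(a_i,b_i)$ are unknown elements of a known compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$, which may be a single point.

The controllers communicate over a weighted directed graph, with $h_{ij}>0$ if controller $i$ receives information from controller $j$, and $h_{ij}=0$ otherwise. We consider control laws of the form
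$$
\begin{aligned}
\dot\varrho_i&=A_c(t)\varrho_i+B_c(t)\,\mathrm{col}(y,x_i)+H(t)\sum_jh_{ij}(\varrho_j-\varrho_i),\\
\varrho_i(t_k^+)&=J_k\varrho_i(t_k)+L_k\,\mathrm{col}(y(t_k),x_i(t_k)),\\
u_i&=C_c(t)\varrho_i+D_c(t)\,\mathrm{col}(y,x_i).
\end{aligned}\tag{4}
$$
The state $\varrho_i$ has any finite dimension. The law is *admissible* if its matrix functions are measurable and bounded, the sequences $J_k,L_k$ are bounded, and the number of jump times $t_k\ge0$ in an interval of unit length is bounded. This class includes time-invariant, time-varying, and sampled-data controllers, and in particular those of [1].

**Problem 1.** Find one admissible law (4) with the following properties for every $N\ge1$, every graph on $N$ nodes with a directed spanning tree, and all $w\in\mathbb W$, $\kappa\in[1,\bar\kappa]$, and $\theta_1,\dots,\theta_N\in\Theta$:

- (I) The closed-loop system with $v=0$ is UES.
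- (II) For all initial conditions, $e(t)\to0$.
- (III) For all initial conditions and all $i,j$, $x_i(t)-x_j(t)\to0$.

The constants in (I) may depend on $N$, the graph, and the parameters. We use the following assumptions.

**Assumption 1.** The eigenvalues of $S$ lie on the imaginary axis.

**Assumption 2.** For every $w\in\mathbb W$, the pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and $\begin{bmatrix}A-\lambda I&B\\ C_e&0\end{bmatrix}$ is nonsingular at every eigenvalue $\lambda$ of $S$.

**Assumption 3.** There are an integer $r\ge1$ and constant vectors $c,d$ such that, for every $w\in\mathbb W$, $CA^jB=0$ for $0\le j\le r-2$ and $c^TCA^{r-1}Bd>0$.

**Assumption 4.** For some $w\in\mathbb W$, either $A(w)$ is not Hurwitz, or some bounded solution of (2) gives $e(t)\not\to0$ when $u_p=0$ and $x(0)=0$.

**Remark 1.** Assumption 2 consists of the classical conditions for regulating one known square plant. Assumption 3 fixes the relative degree and the control direction of a fastest measured channel. The minimum-phase plants of [1] satisfy both. Assumption 4 excludes plants that need no control. Unlike [1], we do not allow exponentially growing exogenous signals.

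## III. Stabilization of a Single Loop with Unbounded Gain

In this section, $A,B,C$ denote the data of a generic system
$$
\dot x=Ax+gBu,\qquad y=Cx, \tag{5}
$$
where $g$ is an unknown constant. It is controlled by
$$
\dot\varrho=A_c(t)\varrho+B_c(t)y,\quad \varrho(t_k^+)=J_k\varrho(t_k)+L_ky(t_k),\quad u=C_c(t)\varrho+D_c(t)y, \tag{6}
$$
which is admissible in the same sense as (4).

### A. Relative Degree Three or More

Let (5) be finite-dimensional, and let $\Omega_g(t,s)$ be the transition matrix of (5), (6). It is an entire function of $g$.

**Lemma 1.** If $CB=0$ and $CAB=0$, there is a constant $K$ such that
$$
\|\Omega_g(t,s)\|\le K(1+|g|)\exp\!\big(K(1+|g|)^{1/3}(t-s)\big)
$$
for all $g\in\mathbb C$ and $t\ge s\ge0$.

*Proof:* Put $\omega=(1+|g|)^{1/3}$, $p_j=\omega^{-j}CA^jx$ for $j=0,1,2$, and $p_3=\omega^{-3}x$. Then
$$
\dot p_0=\omega p_1,\quad \dot p_1=\omega p_2,\quad \dot p_2=\omega CA^3p_3+g\omega^{-2}CA^2Bu,\quad \dot p_3=Ap_3+g\omega^{-3}Bu,
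$$
and the controller is driven by $y=p_0$. Since $|g|\le\omega^3$, the vector $P=\mathrm{col}(p_0,\dots,p_3,\varrho)$ satisfies $\|\dot P\|\le K\omega\|P\|$ between jumps. Each jump multiplies $\|P\|$ by at most a constant, and $[s,t)$ contains at most $K(1+t-s)$ jumps. Hence $\|P(t)\|\le Ke^{K\omega(t-s)}\|P(s)\|$. Finally, $\omega^{-3}\|\mathrm{col}(x,\varrho)\|\le\|P\|\le K\|\mathrm{col}(x,\varrho)\|$. ∎

**Theorem 1.** Let $CB=0$ and $CAB=0$. Suppose that an admissible controller (6) makes the closed loop UES for every real $g\ge g_0$.

- (i) The closed loop is UES for every $g\in\mathbb C$, with locally uniform constants. In particular, $A$ is Hurwitz.
- (ii) Add the terms $Ev$ and $Fv$ to the two equations in (5), where $v$ is bounded and continuous. Let $e_g=C_ex+F_ev$ along the solution with zero initial state. If $e_g(t)\to0$ for every $g\ge g_0$, then $e_0(t)\to0$.

*Proof:* For integers $T\ge1$, define
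$$
m_T(g)=\sup_{s\ge0}\|\Omega_g(s+T,s)\|,\qquad \Lambda_T(g)=\max\{-1,\;T^{-1}\log m_T(g)\}.
$$
By Lemma 1 and Cauchy's estimates, the functions $g\mapsto\Omega_g(s+T,s)$, $s\ge0$, are equicontinuous on compact sets. Thus $m_T$ is continuous. The logarithm of the norm of a holomorphic matrix function is subharmonic. Hence $\Lambda_T$ is a continuous supremum of subharmonic functions, and so it is subharmonic. Lemma 1 also gives
$$
-1\le\Lambda_T(g_0-z^2)\le K(1+|z|^{2/3}),\qquad z\in\mathbb C, \tag{7}
$$
with $K$ independent of $T$.

The map $z\mapsto g_0-z^2$ takes the half-plane $\mathrm{Re}\,z>0$ onto $\mathbb C\setminus[g_0,\infty)$. On this half-plane,
$$
\Lambda_T(g_0-z^2)\le\frac1\pi\int_{-\infty}^{\infty}\Lambda_T(g_0+\tau^2)\,\frac{\mathrm{Re}\,z}{|z-\mathrm i\tau|^2}\,d\tau. \tag{8}
$$
Indeed, the Poisson integral converges by (7). It is harmonic, is at least $-1$, and has the same boundary values as the left side. The left side minus the right side is therefore subharmonic, tends to zero at every finite boundary point, and is at most $K(1+|z|^{2/3})$. Since $2/3<1$, it is nonpositive by the Phragmén–Lindelöf theorem for a half-plane [18].

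By hypothesis, $\limsup_{T\to\infty}\Lambda_T(g)<0$ for every $g\ge g_0$. The majorant (7) permits the reverse Fatou lemma in (8), so the same strict inequality holds for every $g\in\mathbb C$. Thus, for each $g$, some $T$ gives $m_T(g)<1$. By continuity, $m_T$ is bounded by a constant less than one near $g$. Together with Lemma 1, this proves locally uniform UES. At $g=0$ we have $\dot x=Ax$, so $A$ is Hurwitz.

For (ii), part (i) and variation of constants show that the entire functions $g\mapsto e_g(t)$, $t\ge0$, are uniformly bounded on compact sets. Along any sequence of times tending to infinity, they converge to zero on $[g_0,\infty)$. By Vitali's convergence theorem, they converge to zero on $\mathbb C$. ∎

**Remark 2.** If the controller is periodic and $v$ is a bounded solution of (2), the hypotheses of Theorem 1 are needed only at $g=1,2,\dots$.

To see this, let $T$ be the period and $M(g)=\Omega_g(T,0)$. Each coefficient $f(g)$ of $\det(sI-M(g))$ is bounded on the positive integers and, by Lemma 1, is entire of order at most $1/3$. Hence $f(z^2)$ has exponential type zero and is bounded on $\mathbb Z$. Such a function is constant by Pólya's theorem [19, Ch. 10]. The spectrum of $M(g)$ is therefore independent of $g$, which gives (i).

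Next, $v$ is a finite sum of harmonics. Thus $e_g(t+jT)-\sum_\lambda\lambda^jf_\lambda(g,t)\to0$ as $j\to\infty$, uniformly in $t\in[0,T]$, where the sum is the steady-state response and $\lambda$ runs over finitely many distinct points of the unit circle. Since $\det(\lambda I-M(g))$ is a nonzero constant, variation of constants and Lemma 1 show that $f_\lambda(\cdot,t)$ is entire of order at most $1/3$. It vanishes at the positive integers, hence identically. This gives (ii).

### B. Relative Degree Two

To accommodate arbitrarily many different actuators later, we now let $x$ in (5) take values in a real Banach space. The input and output remain finite-dimensional. The operators $A,B,C$ are bounded and depend norm-continuously on $w$ in a compact metric space $\mathbb W$.

Call $\beta>0$ a *margin* of $(A,B,C)$ if the following hold:

- The line $\mathrm{Re}\,s=-\beta$ misses the spectrum of $A$.
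- The spectral projector $\Pi_\beta$ for the spectrum to the right of this line has finite rank.
- The system $(A,\Pi_\beta B,C)$, restricted to the range of $\Pi_\beta$, is controllable and observable.

In finite dimensions, a margin exists exactly when the system is stabilizable and detectable.

We first describe what a linear controller can compute without knowing $w$ or $g\ge g_0>0$. Its state consists of scalar *registers*, each declared to be of output type, written $\xi$, or of input type, written $\zeta$. The *scaled state* consists of $x$, the output registers, and the quantities $\bar\zeta=g\zeta$.

A *routine* is a controller (6) on a finite time interval with piecewise constant coefficients and finitely many jumps. It must not depend on $(w,g)$. Its transition operators in the scaled state, from the start to any time in the interval, must be bounded uniformly in $(w,g)$. A routine may use extra registers, which it sets to zero at its start and end.

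A family $M(w)$ of linear maps of the scaled state is *realizable* if, for every $\varepsilon>0$, the overall transition operator of some routine is within $\varepsilon$ of $M(w)$ for all $(w,g)$. Concatenating routines, and merging simultaneous jumps, shows that finite compositions of realizable maps are realizable. A constant linear assignment among registers of one type is realized exactly by a jump. In the assignments below, all other variables keep their values.

**Lemma 2.** For every $j\ge0$ and all constant vectors $c',d'$, the following maps are realizable:
$$
\xi\leftarrow\xi+c'^TCA^jx,\qquad\qquad x\leftarrow x+A^jBd'\,\bar\zeta. \tag{9}
$$

*Proof:* Let $D_\varepsilon=(e^{A\varepsilon}-I)/\varepsilon$. Then $D_\varepsilon\to A$ as $\varepsilon\to0$, uniformly in $w$.

For the first map, set $u=0$ and add $\varepsilon^{-j}(-1)^{j-i}\binom jic'^Ty$ to $\xi$ at time $i\varepsilon$, for $i=0,\dots,j$. This adds $c'^TCD_\varepsilon^jx$ to $\xi$ and replaces $x$ by $e^{jA\varepsilon}x$.

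For the second map, apply $u=\varepsilon^{-j-1}(-1)^i\binom jid'\zeta$ on $[i\varepsilon,(i+1)\varepsilon)$, for $i=0,\dots,j$. This replaces $x$ by
$$
e^{(j+1)A\varepsilon}x+D_\varepsilon^j\Big(\frac1\varepsilon\int_0^\varepsilon e^{As}ds\Big)Bd'\,\bar\zeta .
$$
In both cases the scaled equations do not contain $g$, and the transition operators converge to (9) uniformly in $w$. ∎

The next lemma is the key step. It stores $\xi/g$ in an input register, with an error that stays small even after multiplication by $g$.

**Lemma 3.** Suppose that $c^TCBd=0$ and $c^TCABd=1$ for all $w$. Then the map $\bar\zeta\leftarrow\xi$ is realizable.

*Proof:* Let $\vartheta$ be an extra output register, and put $h=\varepsilon^{-2}$. At time zero, set $\vartheta\leftarrow c^Ty$ and $\zeta\leftarrow0$. On $(0,\varepsilon]$, use
$$
\sigma=c^Ty-\vartheta,\qquad \dot\vartheta=\xi+h\sigma,\qquad \dot\zeta=-\frac{h^2}{g_0}\sigma,\qquad u=-\frac{h^2}{g_0}\sigma d .
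$$
Define $\omega=h\sqrt{g/g_0}\ge h$ and
$$
\phi_1=c^TCAx-\xi,\qquad \phi_2=\omega\sigma,\qquad f=c^TCA^2x .
$$
The hypotheses give
$$
\dot\phi_1=-\omega\phi_2+f,\qquad \dot\phi_2=\omega\phi_1-h\phi_2,\qquad \phi_2(0^+)=0. \tag{10}
$$
The function $V=\phi_1^2+\phi_2^2-(h/\omega)\phi_1\phi_2$ lies between $\frac12\|\phi\|^2$ and $\frac32\|\phi\|^2$, and it satisfies $\dot V=-hV$ when $f=0$. Therefore
$$
\|\phi(t)\|\le\sqrt3\,e^{-ht/2}|\phi_1(0)|+\sqrt3\int_0^t|f|\,ds. \tag{11}
$$
Since $\dot{\bar\zeta}=-\omega\phi_2$, we also have
$$
\bar\zeta(t)=\phi_1(t)-\phi_1(0)-\int_0^tf\,ds,\qquad x(t)=x(0)+\int_0^tAx\,ds+Bd\,\bar\zeta(t). \tag{12}
$$

Let $s_0=\|x(0)\|+|\xi|$ and $x^*=\max_{[0,\varepsilon]}\|x\|$. From (11) and (12), $x^*\le Ks_0+K\varepsilon x^*$, with $K$ independent of $(w,g,\varepsilon)$. Hence $x^*\le2Ks_0$ for small $\varepsilon$. It follows that $\phi$, $\bar\zeta$, and $\vartheta=c^TCx-\phi_2/\omega$ are also bounded by a constant times $s_0$. Thus we have defined a routine.

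As $h\varepsilon=1/\varepsilon$, (11) gives $\phi_1(\varepsilon)=O(\varepsilon)s_0$. By (12),
$$
\bar\zeta(\varepsilon)=\xi-c^TCAx(0)+O(\varepsilon)s_0,\qquad x(\varepsilon)=x(0)+Bd\,\bar\zeta(\varepsilon)+O(\varepsilon)s_0,
$$
uniformly in $w$ and $g\ge g_0$. So the map "$\bar\zeta\leftarrow\xi-c^TCAx$, then $x\leftarrow x+Bd\bar\zeta$" is realizable.

By Lemma 2, we can first load $\xi+c^TCAx$ into an extra register and use that register in place of $\xi$. Afterwards we apply $x\leftarrow x-Bd\bar\zeta$. The composition is $\bar\zeta\leftarrow\xi$. ∎

**Theorem 2.** Suppose that $(A,B,C)(w)$ has a margin for every $w\in\mathbb W$. Let $g_0>0$, and let $\mathbb G$ be one of the following sets:

- (a) $\mathbb G=[g_0,\infty)$, provided that there are vectors $c,d$ with $c^TCBd=0$ and $c^TCABd>0$ for all $w$;
- (b) $\mathbb G=[g_0,g_1]$, with $g_1<\infty$.

Then there are constants $K,\gamma>0$ and a $T$-periodic admissible controller (6), with $J_k=0$ at the times $0,T,2T,\dots$, such that
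$$
\|x(t)\|\le Ke^{-\gamma t}\|x(0)\|\qquad\text{for all }w\in\mathbb W,\ g\in\mathbb G. \tag{13}
$$
The closed loop is UES for each such $(w,g)$.

*Proof:* In case (a), let $b(w)=c^TCABd$. Replace $B$ by $B/b$, $g$ by $gb$, and $g_0$ by $g_0\min_wb$. This does not change (5), and Lemma 3 now applies. In case (b), regard $g$ as part of $w$ and absorb it into $B$. The remaining gain is then fixed at one, and $\bar\zeta\leftarrow\xi$ is a jump. In both cases, this map and the maps (9) are realizable.

With an extra register $\zeta$, perform in order
$$
\bar\zeta\leftarrow\xi,\quad \xi'\leftarrow-c'^TCx,\quad x\leftarrow x+A^jBd'\bar\zeta,\quad \xi'\leftarrow\xi'+c'^TCx,\quad x\leftarrow x-A^jBd'\bar\zeta .
$$
The composition restores $x$ and gives $\xi'\leftarrow(c'^TCA^jBd')\xi$. Repeating this and taking linear combinations, we see that $\xi'\leftarrow f(w)\xi$ is realizable for every polynomial $f$ in the entries of the Markov parameters $CA^jB$.

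By Lemma 7 in the Appendix, there are $T_0>0$ and finitely many matrices $F_{jk}(w)$, whose entries are such polynomials, for which
$$
\Big\|e^{AT_0}\Big(I-\sum_{j,k}A^jBF_{jk}CA^k\Big)\Big\|<\frac14\qquad\text{for all }w. \tag{14}
$$
Read the vectors $CA^kx$ into registers, form the vectors $\sum_kF_{jk}CA^kx$, transfer them to input registers, and apply the second map in (9). This shows that
$$
x\leftarrow x-\sum_{j,k}A^jBF_{jk}CA^kx
$$
is realizable.

One period of the controller clears all registers, runs a sufficiently accurate routine for this map, and then sets $u=0$ for time $T_0$. By (14), $\|x((i+1)T)\|\le\frac12\|x(iT)\|$ for all $(w,g)$. The uniform bound within a routine gives (13). Since the old controller state is discarded in every period, the closed loop is UES. ∎

### C. Solvability of the Infinite Gain Margin Problem

**Corollary 1.** Let $(A,B,C)$ be finite-dimensional, stabilizable, and detectable, with $A$ not Hurwitz. There is an admissible controller that makes (5), (6) UES for every $g\ge1$ if and only if $CB\ne0$ or $CAB\ne0$. In that case, the controller can be chosen periodic.

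*Proof:* Necessity is Theorem 1(i). If $CB=0$ and $CAB\ne0$, apply Theorem 2(a). If $CB\ne0$, include the filter $\dot u=-u+\nu$ in the controller. The system with state $\mathrm{col}(x,gu)$ and input $\nu$ has the form (5). It is stabilizable and detectable, and its first two Markov parameters are $0$ and $CB$. Thus Theorem 2(a) applies again. ∎

## IV. Robust Output Regulation with Arbitrarily Many Parallel Actuators

We return to (1)–(3). Assumptions 1 and 2 are in force throughout this section.

### A. Distributed Control Law

Let $p(s)$ be the minimal polynomial of $S$, let $l$ be its degree, and put $q(s)=(s+1)^l$. Let $\Phi_0$ be the companion matrix of $p$ with ones on the superdiagonal, and let $\Psi_0=[1\ 0\ \cdots\ 0]$. Choose $G_0$ so that $\Phi_0-G_0\Psi_0$ has characteristic polynomial $q$. Define $\Phi=\Phi_0\otimes I_m$, $\Psi=\Psi_0\otimes I_m$, and $G=G_0\otimes I_m$. Then
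$$
I+\Psi(sI-\Phi)^{-1}G=\frac{q(s)}{p(s)}I_m .
$$
Let $(A_f,B_f,C_f,I)$ be a minimal realization of $\mathrm{diag}\{I_m,(p/q)I\}$. This stable filter passes $e$ unchanged and removes the exosystem modes from $y_a$.

The control law is
$$
\begin{aligned}
\dot\varsigma_i&=A_f\varsigma_i+B_fy,&\hat y_i&=C_f\varsigma_i+y,\\
\dot\eta_{1i}&=\Phi\eta_{1i}+G\nu_i+\sum_jh_{ij}(\eta_{1j}-\eta_{1i}),&\psi_i&=\Psi\eta_{1i}+\nu_i,\\
\dot\eta_{2i}&=\Phi\eta_{2i}+G(\psi_i-x_i),&u_i&=k(\Psi\eta_{2i}+\psi_i-x_i).
\end{aligned}\tag{15}
$$
Here $\nu_i$ is the output of a periodic stabilizer of the form (6), with input $\hat y_i$ and state $\xi_i$. The stabilizer is the same for all $i$ and will be supplied by Theorem 2. The law (15) is then of the form (4).

With $z_i=\mathrm{col}(x_i,\eta_{2i})$, the local loop reads $\dot z_i=A_{\theta_i}z_i+B_{\theta_i}\psi_i$, $x_i=C_az_i$. For $\theta=(a,b)$, its matrices are
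$$
A_\theta=\begin{bmatrix}(a-kb)I&kb\Psi\\-G&\Phi\end{bmatrix},\qquad B_\theta=\begin{bmatrix}kbI\\G\end{bmatrix},\qquad C_a=[I\ \ 0].
$$
Its characteristic polynomial is $((s-a)p+kbq)^m$, and its transfer matrix is $T_\theta(s)I_m$, where
$$
T_\theta(s)=\frac{kb}{kb+\delta_a(s)},\qquad \delta_a(s)=\frac{(s-a)p(s)}{q(s)} .
$$

**Lemma 4.** For sufficiently large $k$, the following hold for all $\theta\in\Theta$. The matrix $A_\theta$ is Hurwitz, $T_\theta=1$ at the eigenvalues of $S$, and $|T_\theta(\lambda)-1|\le\frac12$ whenever $\mathrm{Re}\,\lambda\ge0$ and $|\lambda|\le\max_w\|A(w)\|$.

*Proof:* The function $\delta_a(s)-s$ is proper, with denominator $q$ and bounded coefficients. It is therefore bounded on $\mathrm{Re}\,s\ge0$, uniformly in $a$. Hence $\mathrm{Re}(kb+\delta_a)>0$ there for large $k$, which proves the first claim. The second holds because $\delta_a$ vanishes at the roots of $p$. The third follows from $1-T_\theta=\delta_a/(kb+\delta_a)$, since $\delta_a$ is uniformly bounded on the stated compact set. ∎

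We fix such a $k$.

### B. Augmented System

The closed-loop dimension grows with $N$. To treat all $N$ at once, we describe the actuators by the probability measure $\mu$ on $\Theta$ that assigns mass $1/N$ to each $\theta_i$, and we put $g=\kappa N$.

Let $\mathcal Z$ be the Banach space of Lipschitz functions from $\Theta$ to $\mathbb R^{(l+1)m}$. Let $\mathcal P$ be the set of all probability measures on $\Theta$, with the metric induced by the dual of the Lipschitz norm. This metric induces weak convergence, so $\mathcal P$ is compact. For $(w,\mu)\in\mathbb W\times\mathcal P$, consider
$$
\begin{aligned}
\dot\eta&=\Phi\eta+gG\nu,\\
\dot Z(\theta)&=A_\theta Z(\theta)+B_\theta(\Psi\eta+g\nu),\qquad Z\in\mathcal Z,\\
\dot x&=Ax+B\int_\Theta C_aZ\,d\mu,\\
\dot\varsigma&=A_f\varsigma+B_fCx,\qquad \hat y=C_f\varsigma+Cx.
\end{aligned}\tag{16}
$$
With $\chi=\mathrm{col}(\eta,Z,x,\varsigma)$, this is a system $\dot\chi=\hat A\chi+g\hat B\nu$, $\hat y=\hat C\chi$ of the form (5). Its operators are bounded and norm-continuous in $(w,\mu)$. Direct computation gives
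$$
\hat C\hat B=0,\qquad \hat C\hat A\hat B=k\Big(\int_\Theta b\,d\mu\Big)CB. \tag{17}
$$

**Lemma 5.** System (16) has a margin for every $(w,\mu)$.

*Proof:* The operator $\hat A$ is block triangular. Its only infinite-dimensional diagonal block is multiplication by $A_\theta$. The spectrum of this block lies in the union of the spectra of the matrices $A_\theta$, which is a compact subset of the open left half-plane. Thus, for small $\beta>0$, the spectrum of $\hat A$ in $\mathrm{Re}\,s\ge-\beta$ is a finite subset of $\mathrm{Re}\,s\ge0$. Its spectral projector has zero diagonal block on $\mathcal Z$, and so has finite rank.

It remains to apply the eigenvector tests at each $\lambda$ with $\mathrm{Re}\,\lambda\ge0$. Write $\bar T=\int T_\theta(\lambda)\,d\mu$.

Suppose that $\hat A\chi=\lambda\chi$ and $\hat C\chi=0$. Then
$$
\Phi\eta=\lambda\eta,\qquad(\lambda I-A)x=\bar TB\Psi\eta,\qquad \mathrm{diag}\Big\{I_m,\frac{p(\lambda)}{q(\lambda)}I\Big\}Cx=0 .
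$$
If $p(\lambda)\ne0$, then $\eta=0$ and $Cx=0$, so $x=0$ by detectability. If $p(\lambda)=0$, then $\bar T=1$ and $C_ex=0$. Assumption 2 gives $x=0$ and $\Psi\eta=0$, so $\eta=0$ by observability of $(\Psi,\Phi)$. In both cases $Z=0$ and $\varsigma=0$, because $A_\theta$ and $A_f$ are Hurwitz.

Now let a bounded functional $(\eta^*,Z^*,x^*,\varsigma^*)$ annihilate both $\lambda I-\hat A$ and $\hat B$. Then $\varsigma^*=0$, $x^*A=\lambda x^*$, and
$$
Z^*Z=x^*B\int_\Theta C_a(\lambda I-A_\theta)^{-1}Z(\theta)\,d\mu\qquad\text{for all }Z\in\mathcal Z .
$$
The remaining equations are
$$
\eta^*(\lambda I-\Phi)=\bar Tx^*B\Psi,\qquad \eta^*G+\bar Tx^*B=0 .
$$
They give $\eta^*(\lambda I-\Phi+G\Psi)=0$. Hence $\eta^*=0$ and $\bar Tx^*B=0$. If $x^*\ne0$, then $\lambda$ is an eigenvalue of $A$, and $|\bar T-1|\le\frac12$ by Lemma 4. This forces $x^*B=0$, contrary to stabilizability. Thus $x^*=0$, and the functional is zero. ∎

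### C. Robust Output Regulation and Input Sharing

**Lemma 6.** Suppose that the stabilizer in (15) satisfies the conclusions of Theorem 2 for (16) and a set $\mathbb G$. Whenever $\kappa N\in\mathbb G$ and the graph has a directed spanning tree, Properties (I)–(III) hold. If, in addition, all actuator and controller states are initially zero, then
$$
\|e(t)\|+N\max_{i,j}\|x_i(t)-x_j(t)\|\le Ke^{-\gamma t}\big(\|x(0)\|+\|v(0)\|\big), \tag{18}
$$
where $K,\gamma>0$ do not depend on $N$, the graph, $w$, $\kappa$, or the $\theta_i$.

*Proof: Step 1 (stability).* Let $v=0$, and start at any time $t_0$. In this step, a signal *decays* if it is bounded by $Ke^{-\gamma(t-t_0)}$ times the norm of the initial state, with $K,\gamma>0$ independent of $t_0$.

The differences $\varsigma_i-\varsigma_1$ decay because $A_f$ is Hurwitz. The stabilizer discards its state in every period, so $\xi_i-\xi_1$ and $\nu_i-\nu_1$ decay as well.

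The differences $\eta_{1i}-\eta_{11}$, $i\ge2$, obey a system with decaying input and system matrix $I\otimes\Phi-\tilde{\mathcal L}\otimes I$. Here $\tilde{\mathcal L}$ is the map induced by the graph Laplacian on $\mathbb R^N/\mathrm{span}\{\mathbf 1_N\}$. For a graph with a directed spanning tree, its eigenvalues have positive real parts [20]. By Assumption 1, the system matrix is Hurwitz. Hence these differences decay, and so do the differences $\psi_i-\psi_1$.

Define $Z$ by $\dot Z(\theta)=A_\theta Z(\theta)+gB_\theta\psi_1$, with $Z=0$ at time $t_0$. The errors $\tilde z_i=z_i-Z(\theta_i)/g$ satisfy
$$
\dot{\tilde z}_i=A_{\theta_i}\tilde z_i+B_{\theta_i}(\psi_i-\psi_1),
$$
so they decay. Moreover,
$$
\kappa u_p=\int_\Theta C_aZ\,d\mu+\kappa\sum_iC_a\tilde z_i .
$$
Consequently, $\chi=\mathrm{col}(g\eta_{11},Z,x,\varsigma_1)$ and $\xi_1$ satisfy the closed-loop equations of (16), with decaying inputs added to the equations for $\eta$ and $x$. That closed loop is UES, so $\chi$ and $\xi_1$ decay. Therefore all states decay, which proves (I).

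*Step 2 (steady state).* By Assumption 2, the regulator equations
$$
XS=AX+BU+E,\qquad C_eX+F_e=0
$$
have a unique solution $(X,U)$ [4, Ch. 1], which is continuous in $w$. For a matrix $Y$ with $m$ rows, put $\mathcal O(Y)=\mathrm{col}(Y,YS,\dots,YS^{l-1})$. Then $\mathcal O(Y)S=\Phi\mathcal O(Y)$ and $\Psi\mathcal O(Y)=Y$. Let $\Sigma$ solve $\Sigma S=A_f\Sigma+B_f(CX+F)$, and set
$$
\begin{gathered}
x=Xv,\qquad x_i=\frac{Uv}{g},\qquad \varsigma_i=\Sigma v,\qquad \xi_i=0,\\
\eta_{1i}=\frac{\mathcal O(U)v}{g},\qquad \eta_{2i}=\frac{\mathcal O(US-a_iU)v}{kb_ig}.
\end{gathered}\tag{19}
$$
Along (19), $e=0$. The steady-state response of $p/q$ to $y_a$ is also zero, because $p(S)=0$. Thus $\hat y_i=0$, $\nu_i=0$, and $\psi_i=x_i$. Substitution now shows that (19) solves the closed-loop equations.

The difference between any solution and (19) solves the closed-loop equations with $v=0$. By (I), it tends to zero. This proves (II) and (III).

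*Step 3 (uniform bound).* Suppose that the actuators and controllers start from zero, and consider the difference between the solution and (19). Its components $\varsigma_i,\xi_i,\eta_{1i}$ are initially independent of $i$, and they remain so. Its components $z_i$ satisfy $gz_i(0)=Z_0(\theta_i)$, where
$$
Z_0(a,b)=-\mathrm{col}\Big(U,\ \frac{\mathcal O(US-aU)}{kb}\Big)v(0).
$$
Initialize $Z$ in Step 1 at $Z_0$ instead of zero. Then all the added inputs vanish, and $\chi$ solves the closed-loop equations of (16) exactly. Also, $\|\chi(0)\|\le K(\|x(0)\|+\|v(0)\|)$ with a uniform constant. The error $e$ is $C_e$ times the $x$-component of $\chi$, and
$$
x_i-x_j=C_a\big(Z(\theta_i)-Z(\theta_j)\big)/g .
$$
Since $g\ge N$, (13) gives (18). ∎

### D. Solvability of Problem 1

**Theorem 3.** Under Assumptions 1–4, Problem 1 is solvable if and only if $r=1$. More precisely:

- (a) If $r=1$, Problem 1 is solved by a periodic law (15). When the actuators and controllers start from rest, (18) holds for all $N$.
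- (b) If $r\ge2$, no admissible law (4) achieves (I) and (II) for all $N$ and all parameter values. This remains true if one graph, and a coupling matrix $H(t)$, may be chosen separately for each $N$.
- (c) For every $r$ and every finite $\bar N$, one periodic law (15) meets all requirements of Problem 1 for $N\le\bar N$.

Part (a) does not use Assumption 4, and part (c) uses only Assumptions 1 and 2.

*Proof:* If $r=1$, then (17) and Assumption 3 give $c^T\hat C\hat Bd=0$ and $c^T\hat C\hat A\hat Bd>0$ on $\mathbb W\times\mathcal P$. By Lemma 5, Theorem 2(a) applies to (16) with $\mathbb G=[1,\infty)$. Lemma 6 then proves (a). Using Theorem 2(b) with $\mathbb G=[1,\bar\kappa\bar N]$ proves (c).

For (b), suppose that such a law exists. Fix $w$ as in Assumption 4, and give all actuators the same parameters $(a,b)$. The subspace on which all $x_i$ equal a common $x_a$ and all $\varrho_i$ equal a common $\varrho$ is invariant. On it, the coupling terms vanish, all $u_i$ equal a common $u$, and
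$$
\dot x=Ax+gBx_a+Ev,\qquad g=\kappa N .
$$
The intervals $[N,\bar\kappa N]$ cover a half-line $[g_0,\infty)$. Hence this reduced system satisfies (I) and (II) for every real $g\ge g_0$.

Regard $\mathrm{col}(x_a,\varrho)$ as the state of an admissible controller (6), with input $y$ and output $\nu=(a+1)x_a+bu$. Connect it to the system
$$
\dot x=Ax+Bz+Ev,\qquad \dot z=-z+g\nu,\qquad y=Cx+Fv. \tag{20}
$$
Then $\frac d{dt}(z-gx_a)=-(z-gx_a)$. On the invariant subspace $z=gx_a$, the interconnection is the reduced system. Therefore, for every $g\ge g_0$, the interconnection is UES when $v=0$, and its error from zero initial state tends to zero.

The first two Markov parameters of (20) are $0$ and $CB$, and $CB=0$ because $r\ge2$. By Theorem 1, $A$ is Hurwitz, and the error at $g=0$ tends to zero for every bounded solution of (2). At $g=0$, this is the error of the uncontrolled plant. This contradicts Assumption 4. ∎

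**Remark 3.** By Remark 2, part (b) holds for periodic laws even without gain tolerance, that is, with $\bar\kappa=1$. In part (c), dividing the stabilizer output by $N_0$ replaces $g$ by $g/N_0$ in (16). The resulting law achieves (I)–(III) for $N_0\le N\le\bar NN_0$. Thus, as in [1], the dependence on $N$ can be confined to one gain, and $N$ need only be known up to a prescribed factor.

**Remark 4.** The law (15) requires a common clock and a common measurement $y$. Its stabilizer uses exact sampling, direct feedthrough, and gains that may be very large. We make no claim of robustness to noise or unmodeled lags that is uniform in $N$. Part (b) concerns identical linear controllers. It does not exclude laws with a distinguished unit, or nonlinear adaptive laws.

## V. Examples

### A. A Motor-Driven Shaft

The first example of [1] is the shaft
$$
\dot\xi_1=\xi_2,\qquad \dot\xi_2=(-2+w_1)\xi_2+(2+w_2)u_p+(-2+w_3)T_L,
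$$
with $|w_i|\le0.3$, a constant load torque $T_L$, and a sinusoidal reference for the angle $\xi_1$. The parameter $w_2$ supplies the gain tolerance. The plant has no finite zeros and has an eigenvalue at the origin, so Assumptions 1–4 hold.

If only the angle error is measured, then $r=2$. By Theorem 3(b), no admissible law works for every number of motors. If the speed $y_a=\xi_2$ is also measured, then $r=1$. By Theorem 3(a), one law then serves any number of different motors over any connected network.

### B. An Unstable Nonminimum-phase Plant

Consider the controllable canonical realization of
$$
P(s)=\frac{s-w_1}{(s-w_2)(s+1)},\qquad w_1\in[1,2],\quad w_2\in[3,4],
$$
with a constant reference and only the error measured. Assumptions 1–4 hold with $r=1$, so Problem 1 has a periodic solution.

It has no time-invariant solution without jumps. For such a law and identical actuators, the characteristic polynomial on the synchronized subspace is
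$$
(s-w_2)(s+1)\Delta_0(s)+g(s-w_1)\Delta_1(s),
$$
where the polynomials $\Delta_0,\Delta_1$ do not depend on $g$. If $\Delta_1\equiv0$, then $w_2$ is a root. Otherwise, Rouché's theorem gives a root that tends to $w_1>0$ as $g\to\infty$. Time variation is therefore essential in Theorem 3(a).

## VI. Conclusion

Under Assumptions 1–4, identical admissible linear controllers can regulate a plant through an arbitrary number of first-order parallel actuators exactly when some measured channel of the plant has relative degree one. Including the actuator, the threshold is a loop relative degree of two. Above it, stability at all large gains forces stability at zero gain. At it, a periodic linear controller can divide by the unknown gain, and neither minimum phase nor knowledge of the network is needed. Two questions remain: whether sampling can be avoided at loop relative degree two, and how the best achievable noise sensitivity grows with $N$.

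## Appendix: A Technical Lemma

**Lemma 7.** In the setting of Section III-B, suppose that every $w\in\mathbb W$ has a margin. Then (14) holds for some $T_0>0$ and finitely many matrices $F_{jk}(w)$ whose entries are polynomials in the entries of finitely many Markov parameters.

*Proof:* Let $\mathcal M(w)=(CA^jB)_{j\ge0}$. This is a continuous map into a metrizable product space, so its image $\mathbb Y$ and its fibers are compact. We use the following consequence of compactness.

(∗) If an open subset of $\mathbb W$ contains the fiber over a point of $\mathbb Y$, then it contains $\mathcal M^{-1}(V)$ for some closed neighborhood $V$ of that point.

*Step 1 (choice of $T_0$).* For fixed $\beta$, the set of $w$ for which $\beta$ is a margin is open. Indeed, under small perturbations the line remains in the resolvent set, and $\Pi_\beta$ varies continuously with constant rank $n_\beta$ [21, Sec. IV.3]. Controllability and observability of the restriction mean that the Hankel matrix $[CA^{i+j}\Pi_\beta B]_{0\le i,j<n_\beta}$ has its largest possible rank $n_\beta$. This is an open condition.

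By compactness, there is $\alpha>0$ such that every $w$ has a margin of at least $\alpha$. The spectrum of $A(w)$ in $\mathrm{Re}\,s>-\alpha$ is then the finite set of poles of $C(sI-A)^{-1}B$ in that half-plane. By analytic continuation from infinity, this set depends only on $\mathcal M(w)$. Any $\beta\in(0,\alpha)$ whose line avoids these poles is therefore a margin on the whole fiber.

By (∗), there are finitely many closed sets $V_i$ covering $\mathbb Y$ and numbers $\beta_i$ such that $\beta_i$ is a margin throughout $\mathcal M^{-1}(V_i)$. On this compact set, integrate $e^{st}(sI-A)^{-1}$ around a large rectangle whose right side lies on $\mathrm{Re}\,s=-\beta_i$. This gives
$$
\|e^{At}(I-\Pi_{\beta_i})\|\le Ke^{-\beta_it}.
$$
Choose $T_0$ so that all these bounds are at most $1/8$ at $t=T_0$.

*Step 2 (one fiber).* Fix a fiber in $\mathcal M^{-1}(V_i)$, and write $\Pi=\Pi_{\beta_i}$. For $w$ in this fiber, the spectra of $A(w)$ lie in the interiors of two fixed disjoint closed rectangles. These are symmetric about the real axis and lie on opposite sides of the line $\mathrm{Re}\,s=-\beta_i$. By Runge's theorem, there are real polynomials $\pi_\ell$ that converge uniformly to one on the right rectangle and to zero on the left rectangle. By the holomorphic functional calculus, $\pi_\ell(A)\to\Pi$ uniformly on the fiber.

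It follows that $CA^j\Pi B=\lim_\ell CA^j\pi_\ell(A)B$ is constant on the fiber. The restrictions of $(A,\Pi B,C)$ to the range of $\Pi$ are thus minimal realizations of one Markov sequence, so they are similar.

Let $\mathcal C_0$ and $\mathcal O_0$ be the controllability and observability matrices of one of these realizations. Put $F^0=\mathcal C_0^\dagger\mathcal O_0^\dagger$, where $\dagger$ denotes the pseudoinverse. The identity $\mathcal C_0F^0\mathcal O_0=I$ is preserved under similarity. Hence, with $F^0_{jk}$ denoting the blocks of $F^0$, the operator
$$
Q=\sum_{j,k}A^jBF^0_{jk}CA^k
$$
satisfies $\Pi Q\Pi=\Pi$ throughout the fiber. If $\Pi=0$, take $Q=0$.

The operator $\pi_\ell(A)Q\pi_\ell(A)$ is again a finite sum $\sum A^jBF_{jk}CA^k$ with constant matrices $F_{jk}$. It converges to $\Pi$ uniformly on the fiber. By Step 1, for large $\ell$ these constant matrices satisfy (14) on the fiber.

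*Step 3 (gluing).* By (∗), the same constant matrices satisfy (14) over a neighborhood of the corresponding point of $\mathbb Y$. Choose a finite cover by such neighborhoods and a subordinate partition of unity. Inequality (14) is convex in the matrices $F_{jk}$. Combining the local choices therefore gives continuous functions $F_{jk}$ on $\mathbb Y$ that satisfy (14) for every $w$.

By the Stone–Weierstrass theorem, these functions can be approximated uniformly by polynomials in finitely many coordinates. Since $\mathbb W$ is compact, the strict inequality (14) is preserved. ∎
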